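# A short proof of the three-state reconstruction threshold outside a low-degree antiferromagnetic window

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent computer-assisted theorem of OpenAI states that the symmetric three-state broadcast process on a regular or Poisson tree with branching parameter $d$ is reconstructible exactly when $d\lambda^2>1$. This note proves the theorem by hand, including the case of equality, whenever $\lambda\ge-1/\sqrt7$, or $d\ge7$, or $d\le3$. In particular it covers every ferromagnetic channel at every degree. Both signs follow from one product inequality for the root-mean-square posterior error. The same inequality gives a hand proof of the fixed-point gap used in the original argument, at every negative equality.

**This falls short of the full theorem.** Non-reconstruction for $3<d<7$ and $\lambda<-1/\sqrt7$ is not proved here. That window still depends on two of the three original computer certificates.

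## 1 Introduction

A spin broadcast down a tree is corrupted on every edge and copied at every vertex. When $d\lambda^2>1$, copying wins, and a census of a distant generation remains correlated with the root. The hard direction is to show that no estimator succeeds when $d\lambda^2\le1$. For three states this was done in [11]. The aim here is to replace as much of that proof as possible by an elementary argument.

### 1.1 Model and result

The tree is either $b$-ary, with $d=b\ge2$, or Galton–Watson with $\operatorname{Pois}(d)$ offspring and $d>1$. The root spin is uniform on $\{1,2,3\}$. Independently on each edge, a child keeps its parent's spin with probability $(1+2\lambda)/3$ and takes each other value with probability $(1-\lambda)/3$. Here $-\frac12\le\lambda\le1$.

Let $p^{(k)}$ be the posterior of the root given the tree down to depth $k$ and the spins at that depth. *Reconstruction* means
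$$\lim_{k\to\infty}\mathbb E\,\|p^{(k)}-\mathrm{Unif}\|_{\rm TV}>0 .$$
The expectation includes the tree and is not conditioned on survival.

**Theorem 1.1 (Threshold outside the window).** *In either model, suppose that*
$$\lambda\ge-1/\sqrt7,\qquad\text{or}\qquad d\ge7,\qquad\text{or}\qquad d\le3.\tag{1.1}$$
*Then reconstruction occurs if and only if $d\lambda^2>1$.*

**Theorem 1.2 (Gap at negative equality).** *In either model, let $d\ge4$ and $\lambda=-d^{-1/2}$. Then*
$$\lim_{k\to\infty}\tfrac12\,\mathbb E\Big[3\sum_i (p^{(k)}_i)^2-1\Big]$$
*is either zero or greater than $1/20$.*

Both statements are contained in [11]. Only the proofs are new.

### 1.2 History and significance

The sufficient condition $d\lambda^2>1$ comes from Kesten and Stigum [7]. Mézard and Montanari [8] predicted that it is also necessary for three states. Sly [14] confirmed this for regular trees of large degree, and Mossel, Sly and Sohn [9] for Poisson trees of large mean. Bhatnagar and Maneva [3] treated three-colorings of the ternary tree by a rigorous computation.

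The closest work is [11], the only all-degree proof known to me. For positive channels it uses a corrected entropy and a third-order differential inequality. For negative channels it uses three programs: a polynomial certificate, an interval subdivision, and a discretized recursion. The companion four-state theorem [10] is also computer-assisted.

The argument below replaces the whole positive-channel proof of [11] (its Section 3 and Appendix A). It also replaces the whole local gap proof (its Section 4 and the polynomial certificate). Under (1.1), the other two programs are unnecessary as well.

### 1.3 Proof strategy and its precedents

The outer framework is that of [11]. One passes to a fixed point of the posterior recursion, and compares the loss of a functional along an edge with its gain when branches are combined. The reductions of Section 2 and the use of extinction in Section 4 are taken from there and reproved. Lyapunov functionals of the posterior law appear earlier in Formentin and Külske [4].

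The simplification comes from the choice of functional. With $m=3p$, we use
$$V(m)=\sqrt{\frac{m_1m_2+m_2m_3+m_3m_1}{3}},\qquad A(m)=\frac{\sqrt{m_1m_2}+\sqrt{m_2m_3}+\sqrt{m_3m_1}}{3}.\tag{1.2}$$
The function $V$ depends only on the distance from $p$ to the uniform vector, so its behavior along an edge is explicit. Both functions are homogeneous, so the Bayes normalizer drops out of the recursion.

The mean of $A$ is the Bhattacharyya coefficient. Its multiplicativity is classical, and it has been used in tree recursions in [2, 5]. Since $V$ and $A$ are the $L^2$ and $L^1$ norms of the same vector, the failure of $V$ to multiply can be bounded by $V-A$. The underlying Lemma 3.1 is a strong data-processing inequality of a known type [12, 13], and we prove it directly. Entropy contraction was applied to Potts reconstruction in [6].

### 1.4 A consequence for community detection

Give $n$ vertices independent uniform labels in $\{1,2,3\}$. Join each pair independently with probability $c_{\rm in}/n$ if the labels agree and $c_{\rm out}/n$ otherwise. *Weak recovery* means estimating the labels, up to a permutation, with accuracy bounded above $1/3$ by a positive margin.

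**Corollary 1.3.** *Fix $c_{\rm in},c_{\rm out}>0$, and put $d=(c_{\rm in}+2c_{\rm out})/3$ and $\lambda=(c_{\rm in}-c_{\rm out})/(3d)$. If $d>1$ and (1.1) holds, then weak recovery is possible exactly when $d\lambda^2>1$. This includes every assortative model with $d>1$.*

## 2 Posterior experiments and reductions

Let $D$ be the offspring count and $\Phi(z)=\mathbb Ez^D$. Put $\alpha=\Phi''(1)/d^2$, so that $\alpha=1-1/d$ for regular trees and $\alpha=1$ for Poisson trees.

Operations on vectors are coordinatewise, and $\langle\cdot\rangle$ is the average of the three coordinates. A *message* is a vector $m\ge0$ with $\langle m\rangle=1$. Write
$$x(m)=\tfrac12\langle(m-1)^2\rangle,\qquad m_e=1+\lambda(m-1).$$
For every message,
$$V(m)=\sqrt{1-x(m)},\qquad A(m)=\tfrac12\big(3\langle\sqrt m\rangle^2-1\big)\le V(m),\qquad \min_i m_i\ge1-2\sqrt{x(m)} .$$

A *fixed point* is a permutation-invariant law of a message $m$ such that
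$$\mathbb E\,\varphi(m)=\mathbb E\,\varphi\big(m^1_e\cdots m^D_e\big)\tag{2.1}$$
for every continuous $\varphi$ on $[0,\infty)^3$ that is homogeneous of degree one. Here $m^1,m^2,\dots$ are independent copies of $m$, independent of $D$. This is an identity between measures on messages, so it extends to measurable homogeneous $\varphi$ that are bounded on messages. The fixed point is *trivial* if $m=\mathbf 1$ almost surely.

**Lemma 2.1 (The limiting posterior).** *The messages $m^{(k)}=3p^{(k)}$ converge almost surely, and the limit law is a fixed point. Reconstruction occurs exactly when this law is nontrivial.*

*Proof.* By the Markov property, $p^{(k)}$ is also the posterior given the whole tree and all spins at depth at least $k$. Reverse martingale convergence gives the limit, and bounded convergence gives the last assertion.

Suppose the root has $n$ children. Given root spin $i$, their observations have density $M_i=\prod_{j\le n}m^j_{e,i}$ with respect to the product of their marginal laws, where the $m^j$ are the depth-$k$ messages of the children. The root message is $M/\langle M\rangle$, whatever the order of the children, and the unconditional density is $\langle M\rangle$.

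Thus (2.1) holds with $m^{(k+1)}$ on the left and copies of $m^{(k)}$ on the right. Since $\mathbb E\langle M\rangle=1$, the conditional expectations given $D=n$ are uniformly bounded, and we may let $k\to\infty$. ∎

**Lemma 2.2 (Degradation).** *Within either model, non-reconstruction at $(d,\lambda)$ implies non-reconstruction at $(d',c\lambda)$ for $d'\le d$ and $0\le c\le1$.*

*Proof.* The observer can lower the degree by deleting subtrees. In the regular case, keep $d'$ children of each vertex. In the Poisson case, keep each child with probability $d'/d$.

For the channel, regard spins as elements of $\mathbb Z/3$, so that each edge adds an independent increment. The observer samples a second family of increments with parameter $c$, and adds their sum along each path to the spin at its end. The result is the boundary of the process with parameter $c\lambda$. Neither operation uses the root spin. ∎

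**Lemma 2.3 (Kesten–Stigum bound).** *If $d\lambda^2>1$, reconstruction occurs.*

*Proof.* Encode the spin at $u$ as a cube root of unity $S_u$, write $S$ for the root spin, and put $L_k=(d\lambda)^{-k}\sum_{|u|=k}S_u$. Conditioning on the first generation gives
$$\mathbb E[L_k\mid S]=S,\qquad \mathbb E|L_{k+1}|^2=(d\lambda^2)^{-1}\,\mathbb E|L_k|^2+\alpha .$$
So $\mathbb E|L_k|^2$ is bounded. The posterior mean of $S$ has squared modulus $x(m^{(k)})$. Hence
$$1=|\mathbb E L_k\bar S|^2\le\mathbb E|L_k|^2\;\mathbb E\,x(m^{(k)}),$$
and the limit law is nontrivial. ∎

## 3 A product inequality and a radial inequality

### 3.1 Contraction of Hellinger distance

For messages $p,q$, let $q^\pi$ be $q$ with uniformly permuted coordinates. With $0/0=0$, define
$$H(p)=1-\langle\sqrt p\rangle,\qquad H(p,q)=1-\mathbb E_\pi\sqrt{\langle p\,q^\pi\rangle},\qquad \Delta(q)=\frac16\sum_{i<j}\frac{(q_i-q_j)^2}{q_i+q_j}.$$
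We have $\sum_{i<j}(\sqrt{q_i}-\sqrt{q_j})^2=9(1-\langle\sqrt q\rangle^2)$. Each summand of $\Delta$ is at most $q_i+q_j$ and at most $2(\sqrt{q_i}-\sqrt{q_j})^2$. Therefore
$$\Delta(q)\le1,\qquad \Delta(q)\le6H(q).\tag{3.1}$$

**Lemma 3.1.** $H(p,q)\le\Delta(q)H(p)$.

*Proof.* Let $Y$ and $Y'$ be the values of $\sqrt{\langle pq^\pi\rangle}$ at independent uniform even and odd permutations. These permutations differ by a transposition. The nine outcomes correspond to the nine ways of choosing two coordinates of $p$ and two of $q$.

After relabelling an outcome,
$$3Y^2=p_1q_1+p_2q_2+p_3q_3,\qquad 3Y'^2=p_2q_1+p_1q_2+p_3q_3 .$$
Dropping $p_3q_3$ and using the triangle inequality in $\mathbb R^2$ gives
$$\sqrt3\,(Y+Y')\ge(\sqrt{p_1}+\sqrt{p_2})\sqrt{q_1+q_2}.$$
Since $3(Y^2-Y'^2)=(p_1-p_2)(q_1-q_2)$, it follows that
$$(Y-Y')^2\le\frac13(\sqrt{p_1}-\sqrt{p_2})^2\,\frac{(q_1-q_2)^2}{q_1+q_2}.$$
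Put $\beta=\langle\sqrt p\rangle$ and $\Delta=\Delta(q)$. Averaging gives $\mathbb E(Y-Y')^2\le2\Delta(1-\beta^2)$. On the other hand,
$$\mathbb E(Y-Y')^2=2-2\,\mathbb EY\,\mathbb EY'\ge2-2\big(1-H(p,q)\big)^2 .$$
Hence $1-H(p,q)\ge\sqrt{1-\Delta+\Delta\beta^2}\ge1-\Delta+\Delta\beta$, by concavity of the square root. ∎

The next refinement is needed only for negative channels.

**Lemma 3.2.** *With $u=1-\min_iq_i$, we have $H(p,q)\le\Gamma(q)H(p)$, where*
$$\Gamma(q)=\tfrac98(1-u)\,x(q)+\tfrac13\big(u^3+2u\,x(q)\big).$$

*Proof.* We first show that $x(p)\le\frac92H(p)$. Write $\sqrt p=\beta+\xi$ with $\langle\xi\rangle=0$ and $\langle\xi^2\rangle=2\delta^2$, where $\delta\ge0$. Then $\beta^2+2\delta^2=1$. Also $\langle\xi^4\rangle=6\delta^4$, because $\xi$ has three coordinates with sum zero. Apply the triangle inequality to $p-1=2\beta\xi+(\xi^2-2\delta^2)$, and then Cauchy–Schwarz:
$$x(p)\le\delta^2(2\beta+\delta)^2\le\tfrac92\delta^2=\tfrac94(1-\beta^2)\le\tfrac92H(p).$$

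The case $u=0$ is trivial. Otherwise write $q=1+u(q'-1)$, where the message $q'$ has a zero coordinate. Up to order, $q'=\frac32(1+\vartheta,1-\vartheta,0)$, and substitution gives $\Delta(q')=\frac13(1+2x(q'))$.

The variable $\eta=\langle pq'^\pi\rangle-1$ has mean zero and variance $2x(p)x(q')$, and
$$H(p,q)=u^2\,\mathbb E\,\frac{\eta^2}{2(1+\sqrt{1+u\eta})^2}.$$
The inverse square of a positive concave function is convex, so the last expectation is convex in $u\in[0,1]$. Thus
$$H(p,q)\le\tfrac14u^2(1-u)\,x(p)x(q')+u^3H(p,q').$$
Now use $x(q)=u^2x(q')$, the bound on $x(p)$, and Lemma 3.1. ∎

### 3.2 Combining branches

**Proposition 3.3 (Product inequality).** *There is a function $\omega\ge0$ on messages such that, for every vector $M\ge0$ and every message $m$,*
$$\mathbb E_\pi V(M\,m^\pi)\ge V(M)V(m)-\omega(m)\big(V(M)-A(M)\big).\tag{3.2}$$
*It satisfies $\omega\le V$ and $\omega\le6(V-A)$. If $s=\sqrt{x(m)}\le\frac12$, then also*
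$$\omega(m)\le\frac98\,V(m)\Big(\frac s{1-s}\Big)^2 .\tag{3.3}$$

*Proof.* Let $h(m)=(m_2m_3,\,m_3m_1,\,m_1m_2)$. Then $h(Mm)=h(M)h(m)$, $V=\sqrt{\langle h\rangle}$ and $A=\langle\sqrt h\rangle$.

Set $\omega(m)=0$ when $V(m)=0$. If $V(M)$ or $V(m)$ vanishes, so does the right side of (3.2). Otherwise put $p=h(M)/V(M)^2$ and $q=h(m)/V(m)^2$. These are messages, and
$$\mathbb E_\pi V(Mm^\pi)=V(M)V(m)\big(1-H(p,q)\big),\qquad V(M)H(p)=V(M)-A(M).$$
So (3.2) holds with $\omega(m)=V(m)\min\{\Delta(q),\Gamma(q)\}$, and (3.1) gives the first two bounds.

For (3.3), the cases $s=0$ and $s=\frac12$ follow from those bounds. Otherwise $m$ is strictly positive. Put $z=\sqrt{x(q)}\in(0,1)$, and write $u=1-\min_i q_i=kz$. Then
$$m=\frac{h(q)}{1-z^2},\qquad 1-s^2=\frac{q_1q_2q_3}{(1-z^2)^2},\qquad q_1q_2q_3=(1-u)(1+u+u^2-3z^2).$$
With $j=k^3-3k+2=(k-1)^2(k+2)\ge0$, this rearranges to
$$s=\frac z{1+z}\sqrt{1+\frac{zj}{(1-z)^2}} .$$
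In particular $1-s\le1/(1+z)$, and so $s^2/(1-s)^2\ge z^2(1+zj)$. On the other hand,
$$\Gamma(q)=\frac98z^2\Big(1+z\,\frac{8k^3-11k}{27}\Big).$$
Finally $27j-(8k^3-11k)=19k^3+54-70k\ge0$, since $19k^3+27+27\ge27\cdot19^{1/3}k\ge70k$. ∎

From now on $m$ has the law of a nontrivial fixed point. Put
$$F=1-\mathbb EV(m)>0,\qquad f=1-\mathbb EV(m_e),\qquad g=1-\mathbb EA(m_e),\qquad w=\mathbb E\,\omega(m_e).$$
Let $V_n$ and $A_n$ be the means of $V$ and $A$ at $m_e^1\cdots m_e^n$, and let $F_n=1-V_n$. By (2.1), independence and symmetry,
$$F=\mathbb EF_D,\qquad A_n=(1-g)^n,\qquad \mathbb EA(m)=\Phi(1-g).\tag{3.4}$$
Averaging (3.2), and using $w\le1-f$, gives the recursion used in all the remaining arguments:
$$V_{n+1}\ \ge\ (1-f)V_n-w(V_n-A_n)\ \ge\ (1-f)A_n .\tag{3.5}$$

### 3.3 Passing through an edge

Write $r=\sqrt{x(m)}$, $V=\sqrt{1-r^2}$ and $V_e=V(m_e)=\sqrt{1-\lambda^2r^2}$. Put $T=r/(1+V)\in[0,1]$, so that
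$$r=\frac{2T}{1+T^2},\qquad 1+V=\frac2{1+T^2}.$$
When $d\lambda^2=1$, define
$$\ell=d(1-V_e)=\frac{r^2}{1+V_e},\qquad v=\mathbb E\ell=df,\qquad \rho=F-v,\qquad t=\Big(\frac{\mathbb E[\ell T^2]}v\Big)^{1/2}\in(0,1].$$

**Lemma 3.4 (Radial inequality).** *If $d\lambda^2=1$ and $\varsigma=\mathbb P(m\ne\mathbf 1)$, then*
$$\rho\ge(1-\lambda^2)\,v\,t^2,\qquad \rho\ge\frac{1-\lambda^2}{2\varsigma}\,v^2(1+t^2)^2 .$$

*Proof.* Since $1-V=r^2/(1+V)$, we have pointwise
$$\frac{1-V-\ell}{1-\lambda^2}=\frac{\ell\,r^2}{(V_e+V)(1+V)}=\frac{\ell^2(1+V_e)}{(V_e+V)(1+V)}.$$
Because $V_e\le1$, the middle expression is at least $\ell T^2$. The ratio $(1+V_e)/(V_e+V)$ is nonincreasing in $V_e$, so the last expression is at least $\frac12\ell^2(1+T^2)^2$. Take expectations, applying Cauchy–Schwarz on $\{m\neq\mathbf 1\}$ in the second case. ∎

## 4 Positive channels at equality

**Proposition 4.1.** *If $\lambda=d^{-1/2}$, every fixed point is trivial.*

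*Proof.* Suppose a nontrivial one exists.

*Step 1: $g\le\frac32f$.* Put $\xi=m-1$. For $0\le\theta\le1$ define
$$\phi(\theta)=\frac16\,\mathbb E\sum_{i<j}\frac{(\xi_i-\xi_j)^2}{\big(\sqrt{1+\theta\xi_i}+\sqrt{1+\theta\xi_j}\big)^2}.$$
For $\theta>0$ this equals $\theta^{-2}\,\mathbb E[1-A(1+\theta\xi)]$. It is convex, for the same reason as in Lemma 3.2. By (3.4),
$$\phi(1)=1-\Phi(1-g)\le dg=\phi(\lambda).$$
Since $0<\lambda<1$, convexity forces $\phi(\lambda)\le\phi(0)$. As $\phi(0)=\frac34\mathbb Er^2\le\frac32v$, we obtain $g\le\frac32f$. Consequently
$$w\le6(g-f)\le3f,\qquad A_n\ge1-\tfrac32nf .$$

*Step 2: for all $n\ge0$,*
$$F_n\le nf+\tfrac14n(n-1)f^2.\tag{4.1}$$
If $f\le\frac14$, the first inequality in (3.5) gives
$$F_{n+1}\le f+(1-4f)F_n+\tfrac92nf^2,$$
and (4.1) follows by induction from $F_0=0$. If $f>\frac14$, the second inequality gives (4.1) directly:
$$F_{n+1}\le f+\tfrac32nf(1-f)\le(n+1)f+\tfrac12nf^2 .$$

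*Step 3: the contradiction.* Averaging (4.1) over $D$ gives $\rho\le\frac14\alpha v^2$.

For regular trees $\alpha=1-\lambda^2$, and Lemma 3.4 gives $\rho\ge\frac12\alpha v^2$. This is a contradiction.

For Poisson trees, a product of uniform messages is uniform, so (2.1) gives $1-\varsigma\ge e^{-d\varsigma}$. Hence
$$d\varsigma\ge-\log(1-\varsigma)\ge\frac{\varsigma}{1-\varsigma/2},$$
that is, $\varsigma\le2(1-\lambda^2)$. Lemma 3.4 now gives $\rho\ge\frac14v^2(1+t^2)^2>\frac14v^2$, again a contradiction. ∎

## 5 Negative channels at equality

In this section $d\ge4$ and $\lambda=-d^{-1/2}$. Put $\kappa=1-2/d$ for regular trees and $\kappa=1$ for Poisson trees. Let
$$N=\frac{2\rho}{\alpha v^2},\qquad \gamma=\frac{1-\lambda^2}\alpha .$$
Thus $\gamma=1$ for regular trees and $\gamma=1-1/d$ for Poisson trees. Lemma 3.4 gives
$$N\ge\gamma(1+2t^2),\qquad Nv\ge2\gamma t^2.\tag{5.1}$$

### 5.1 Summing the recursion

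**Lemma 5.1.** *If $B\ge g/f$, $W\ge w/f$ and $0\le y\le\frac23\kappa\gamma t^2$, then*
$$N+\frac{yB(1+W)}N+y(1+B+W)\le(B-1)W-1.\tag{5.2}$$

*Proof.* Put $\epsilon=f+w\le1$ and $E_n=F_n-nf$. By (3.5),
$$E_{n+1}\le(1-\epsilon)E_n+gw\sum_{i<n}(1-g)^i-nf\epsilon .$$
Iterating gives
$$E_n\le\sum_{i+k\le n-2}(1-\epsilon)^k\big[gw(1-g)^i-f\epsilon\big].$$
Let $(U,U')$ be uniform on the triangle $U,U'\ge0$, $U+U'\le1$. The Dirichlet integral gives
$$\sum_{i+k\le n-2}(1-g)^i(1-\epsilon)^k=\binom n2\,\mathbb E(1-gU-\epsilon U')^{n-2}.$$
Since $\rho=\mathbb EE_D$, it follows that
$$2\rho\le gw\,\mathbb E\Phi''(1-gU-\epsilon U')-f\epsilon\,\mathbb E\Phi''(1-\epsilon U').\tag{5.3}$$

In both models, $\Phi''(z-\delta)\le e^{-\kappa d\delta}\Phi''(z)$ for $0\le\delta\le z\le1$. Moreover, for $z>0$,
$$\mathbb Ee^{-zU}=\frac{2(e^{-z}-1+z)}{z^2}\le\frac1{1+z/3}.$$
Indeed, this says $(6-4z+z^2)e^z\ge6+2z$. The two sides agree to first order at $0$, and the left side has second derivative $z^2e^z$.

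Take first $B=g/f$ and $W=w/f$, and put $\tau=\kappa v/3$. As $U'$ increases, $\mathbb E[e^{-\kappa dgU}\mid U']$ increases and $\Phi''(1-\epsilon U')$ decreases. Chebyshev's association inequality and the two bounds above yield
$$\mathbb E\Phi''(1-gU-\epsilon U')\le\frac{\mathbb E\Phi''(1-\epsilon U')}{1+\tau B},\qquad \mathbb E\Phi''(1-\epsilon U')\le\frac{\alpha d^2}{1+\tau(1+W)}.$$
Insert the first bound into (5.3). The resulting coefficient of $\mathbb E\Phi''(1-\epsilon U')$ is positive because $\rho>0$, so the second bound may be inserted too. We obtain
$$N\big(1+\tau(1+W)\big)\le\frac{BW}{1+\tau B}-1-W .$$
With $y=\tau N$, this reads
$$\Big(\frac1B+\frac yN\Big)\,\frac{N+(1+y)(1+W)}W\le1 .$$
The inequality persists when $B$ or $W$ increases or $y$ decreases, and $\tau N\ge\frac23\kappa\gamma t^2$ by (5.1). Expanding and dropping the term in $y^2$ gives (5.2). ∎

### 5.2 Bounds for one edge

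**Lemma 5.2.** *Let $m'$ be a message with $s=\sqrt{x(m')}\le\frac12$. Then*
$$1-A(m')\le\frac{3s^2}{Y(s)},\qquad Y(s)=2-s+2\sqrt{(1+s)(1-2s)} .$$

*Proof.* Assume $s>0$. Let $P$ be the quadratic that agrees with $\sqrt z$ at $1-2s$, and to first order at $1+s$. The third derivative of $\sqrt z$ is positive, so $\sqrt z\ge P(z)$ for $z\ge1-2s$. This range contains every coordinate of $m'$, and $\langle P(m')\rangle$ depends only on $s$.

Hence $\langle\sqrt{m'}\rangle$, and with it $A(m')$, is smallest at $(1+s,1+s,1-2s)$. At that point $1-A=\frac13(\sqrt{1+s}-\sqrt{1-2s})^2=3s^2/Y(s)$. ∎

**Lemma 5.3.** *For $d\ge7$,*
$$g/f\le\tfrac32+0.8\,t,\qquad w/f\le\tfrac94+4.3\,t.\tag{5.4}$$
*For $d\ge4$,*
$$g/f\le\tfrac32+\tfrac34t+\tfrac94t^2,\qquad w/f\le\tfrac94+\tfrac92t+\tfrac{11}2t^2.\tag{5.5}$$

*Proof.* Weight the law of $m$ by $\ell/v$. Then $g/f$ and $w/f$ are the means of
$$B_*=\frac{1-A(m_e)}{1-V_e},\qquad W_*=\frac{\omega(m_e)}{1-V_e}.$$
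Under this law $T^2$ has mean $t^2$, and $T$ has mean at most $t$. So it suffices to prove the bounds for $B_*$ and $W_*$, with $T$ in place of $t$.

Put $s=|\lambda|r$ and $\hat s=s/(1-s)$. We have $1-V_e=s^2/(1+V_e)$ and $V_e\le1-s^2/2$. By (3.3),
$$W_*\le\frac98\cdot\frac{2-\frac32s^2}{(1-s)^2}=\frac94+\frac92\hat s+\frac9{16}\hat s^2.\tag{5.6}$$
By Lemma 5.2, $B_*\le3(2-s^2/2)/Y$. Using $Y+9s^2/Y=4-2s$ and clearing denominators, we find for $c\in\{\frac75,\frac53\}$ that
$$B_*\le\frac32+\frac34\cdot\frac s{1-cs}\qquad\text{whenever}\qquad 2c(2-s)Y\ge9\big(2-(2c-1)s\big).\tag{5.7}$$
The function $Y$ is concave on $[0,\frac12]$, with $Y(0)=4$, $Y(\frac25)>\frac{13}5$ and $Y(\frac12)=\frac32$. Also, if $|\lambda|\le a$ and $ca<1$, then
$$\frac s{1-cs}\le\frac{2aT}{1-2caT+T^2}\le\frac{2aT}{1-c^2a^2}.\tag{5.8}$$

*The case $d\ge7$.* Take $a=1/\sqrt7<\frac25$ and $c=\frac75$. Concavity gives $Y\ge4-\frac72s$. The condition in (5.7) then follows from $22-73s+49s^2\ge0$, which holds on $[0,\frac25]$. By (5.8),
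$$B_*\le\frac32+\frac{25}{12\sqrt7}\,T\le\frac32+0.8\,T .$$
Further, $\hat s\le\frac23$, and $\hat s\le\frac{\sqrt7}3T$ by (5.8) with $c=1$. So (5.6) gives $W_*\le\frac94+\frac{13\sqrt7}8T\le\frac94+4.3\,T$.

*The case $d\ge4$.* Take $a=\frac12$ and $c=\frac53$. Concavity gives $Y\ge4-5s$. The condition in (5.7) then follows from $(1-2s)(26-25s)\ge0$. Since
$$(1+3T)\big(1-\tfrac53T+T^2\big)=1+3T\big(T-\tfrac23\big)^2\ge1,$$
the first inequality in (5.8) gives $B_*\le\frac32+\frac34T(1+3T)$. Finally $\hat s\le T/(1-T+T^2)$, which is at most both $T+T^2$ and $\frac43T$. Use these in the linear and quadratic terms of (5.6), respectively. ∎

### 5.3 The strict contradiction

**Proposition 5.4.** *If $d\ge7$ and $\lambda=-d^{-1/2}$, every fixed point is trivial.*

*Proof.* Suppose not. Apply (5.2) with $B=1.5+0.8t$, $W=2.25+4.3t$ and $y=\theta t^2$. We may take $\theta=\frac{10}{21}$ for regular trees, where $\gamma=1$. We may take $\theta=\frac47$ for Poisson trees, where $\gamma\ge\frac67$.

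The right side of (5.2) is $0.125+3.95t+3.44t^2$. On the left, use (5.1) together with
$$N+\frac KN\ge\frac23N+2\sqrt{K/3}\quad(K\ge0),\qquad B(1+W)\ge(2.2+1.85t)^2 .$$
The left side is then at least
$$\tfrac23\gamma(1+2t^2)+2\sqrt{\theta/3}\;t\,(2.2+1.85t)+\theta t^2(4.75+5.1t).$$
The coefficient $2\sqrt{\theta/3}$ exceeds $0.79$ for regular trees and $0.87$ for Poisson trees. Also $t^3\ge\frac23t^2-\frac19t$, because $t(t-\frac13)^2\ge0$. So the left side minus the right side is at least
$$\begin{aligned}
0.54-2.22t+1.6t^2+2.4t^3&\ \ge\ 0.54-2.49t+3.2t^2&&\text{(regular)},\\
0.44-2.04t+2t^2+2.7t^3&\ \ge\ 0.44-2.34t+3.8t^2&&\text{(Poisson)}.
\end{aligned}$$
Both quadratics have negative discriminant, so they are positive. This contradicts (5.2). ∎

### 5.4 Exclusion of small fixed points

**Proposition 5.5.** *If $d\ge4$ and $\lambda=-d^{-1/2}$, every nontrivial fixed point has $\mathbb E\,x(m)>1/20$.*

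*Proof.* By (5.5), and (5.2) with $y=0$,
$$N\le R(t):=\big(\tfrac12+\tfrac34t+\tfrac94t^2\big)\big(\tfrac94+\tfrac92t+\tfrac{11}2t^2\big)-1 .$$
Here $R(\frac2{17})=\frac{179}{289}\cdot\frac{3301}{1156}-1<0.77$ and $R(1)<42$.

Suppose $\mathbb E\,x(m)\le1/20$. Since $V_e\ge\sqrt3/2$, we have $v\le1/(20+10\sqrt3)$. As $\gamma\ge\frac34$, (5.1) gives
$$N\ge\tfrac34+\tfrac32t^2,\qquad N>55.9\,t^2 .$$
On $(0,\frac2{17}]$, the function $R(t)-\frac32t^2$ is increasing, so it is less than $0.77-\frac6{289}<\frac34$. On $[\frac2{17},1]$, the function $R(t)/t^2$ is convex and is below $55.9$ at both ends. In either case $R(t)<N$, a contradiction. ∎

## 6 The coloring channel at branching parameter three

**Proposition 6.1.** *If $d=3$ and $\lambda=-\frac12$, every fixed point is trivial.*

*Proof.* Suppose not. Here $\sqrt{x(m_e)}=r/2$, and three pointwise bounds hold.

- We have $1-V_e=r^2/(4(1+V_e))\le\frac14(1-V)$.
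- Since $Y(r/2)=2-\frac r2+\sqrt{(4+2r)(1-r)}\ge\frac32(1+V)$, Lemma 5.2 gives $1-A(m_e)\le\frac12(1-V)$.
- Since $1-T+T^2$ is at least both $\frac34$ and $\frac12(1+T^2)$, (3.3) gives
$$\omega(m_e)\le\frac{9T^2}{8(1-T+T^2)^2}\le\frac{3T^2}{1+T^2}=\tfrac32(1-V).$$

Thus $f\le F/4$, $g\le F/2$ and $w\le3F/2$. With $0^0=1$, it follows that
$$V_n\ge\tfrac65\big(1-\tfrac12F\big)^n-\tfrac15\big(1-\tfrac74F\big)_+^n .$$
For $F\le\frac47$, this is an induction on $V_{n+1}\ge(1-\frac74F)V_n+\frac32F(1-\frac12F)^n$. For $F>\frac47$, use $V_{n+1}\ge(1-f)A_n$ and $1-\frac14F\ge\frac65(1-\frac12F)$.

Averaging over $D$ gives $G(F)\le0$, where
$$G(z)=\tfrac65\Phi\big(1-\tfrac12z\big)-\tfrac15\Phi\big((1-\tfrac74z)_+\big)-1+z .$$
We show that $G>0$ on $(0,1]$.

Let $0<z\le\frac47$. For the regular tree, $G(z)=\frac z{64}(16-60z+59z^2)$, and the quadratic has negative discriminant. For the Poisson tree, $G(0)=0$ and
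$$G'(z)=1+1.05\,u^{7/2}-1.8\,u,\qquad u=e^{-3z/2}.$$
This is positive, since weighted AM–GM gives $1+1.05u^{7/2}\ge1.4^{5/7}\,3.675^{2/7}\,u>1.8u$.

For $z>\frac47$, both models give $G'(z)\ge1-\frac35\Phi'(\frac57)>0$. This contradicts $G(F)\le0$. ∎

## 7 Completion and the stochastic block model

The table lists the cases with $d\lambda^2\le1$.

| Parameters | Degraded from | Argument |
|---|---|---|
| $\lambda\ge0$ | $(d,\ d^{-1/2})$ | Proposition 4.1 |
| $\lambda<0$, $d\ge7$ | $(d,\ -d^{-1/2})$ | Proposition 5.4 |
| $-1/\sqrt7\le\lambda<0$, $d<7$ | $(7,\ -1/\sqrt7)$ | Proposition 5.4 |
| $\lambda<0$, $d\le3$ | $(3,\ -1/2)$ | Proposition 6.1 |
| $\lambda<-1/\sqrt7$, $3<d<7$ | | **Not proved here** |

*Proof of Theorem 1.1.* Lemma 2.3 gives reconstruction when $d\lambda^2>1$. If $d\lambda^2\le1$ and (1.1) holds, one of the first four rows applies. Its proposition and Lemma 2.1 give non-reconstruction at the parameters in the middle column. Lemma 2.2 transfers this to $(d,\lambda)$. ∎

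*Proof of Theorem 1.2.* The limit in question is $\mathbb E\,x(m)$ for the fixed point of Lemma 2.1. Apply Proposition 5.5. ∎

*Proof of Corollary 1.3.* The deduction is the one in [11], and it uses two published results.

- Abbe and Sandon [1] prove that weak recovery is possible when $d\lambda^2>1$.
- Mossel, Sly and Sohn [9, Theorem 2.1] prove that it is impossible if, for almost every Poisson tree, the boundary laws given different root spins approach each other in total variation.

On a fixed tree, the expected distance of the posterior from uniform is nonincreasing in the depth. If $d\lambda^2\le1$ and (1.1) holds, its average over trees tends to zero by Theorem 1.1. So it tends to zero for almost every tree. By Bayes' formula and the triangle inequality, the hypothesis of the second result holds. ∎

**The remaining window.** The last row concerns the regular trees with $b\in\{4,5,6\}$ and the Poisson trees with $3<d<7$. Sections 5 and 6 of [11] settle it with an interval certificate and a discretized recursion. Those sections depend on the local analysis of [11] only through its Proposition 4.1, which is Proposition 5.5 above. They can therefore be appended to this note to obtain the full theorem, but I have no simpler substitute for them.
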